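\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Hy}{\mathbf{H}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Approximability of the Yolk in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The yolk of an electorate is a smallest ball meeting every median hyperplane. The LP (linear programming) yolk in $\R^k$ only has to meet the median hyperplanes through $k$ ideal points. Hu and Bailey proved that the two radii are within a factor of $2$ for an odd number of voters in the Euclidean plane, and that no constant factor is possible for an even number of voters or for $k\ge 3$. We extend their factor of $2$ to every dimension $k\ge2$ and every norm: for an odd number of voters, the yolk radius is at most twice the radius of any ball meeting all median hyperplanes through \emph{two} distinct ideal points. The constant is optimal for each norm. We also bound the error of the LP yolk itself in Euclidean $\R^k$, for either parity. If the covariance matrix of the ideal points is nonsingular with condition number $\tau^2$, then the yolk radius is at most $\sqrt{1+2(k-1)\tau^2}$ times the LP yolk radius. Large electorates of even size show that this factor is optimal for every $k$ and $\tau$. Finally, for an odd number of non-collinear voters in the Euclidean plane, we replace the factor of $2$ by a smaller function of $\tau$, which is optimal when $\tau^2\ge 1+\sqrt2$.
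\end{abstract}

\section{Introduction}

In spatial voting, a policy is a point of $\R^k$, and each voter ranks policies by their distance from an \emph{ideal point}. A policy that no majority wishes to overturn seldom exists when $k\ge2$. The \emph{yolk} \citep{FMP84,McK86} locates the center of the electorate in the absence of such a policy. It is a smallest ball that meets every median hyperplane, and its radius measures how far majority rule is from having an equilibrium.

There are infinitely many median hyperplanes. \citet{McK86} proposed keeping only the \emph{limiting} ones, which contain $k$ ideal points. For ideal points in general position this gives a finite linear program, whose solution is the \emph{LP yolk}. \citet{ST92} found a planar electorate whose LP yolk is strictly smaller than its yolk. Nevertheless, the two were close in the experiments of \citet{Koe92}, and \citet{MT10} proved that they approach one another for large random electorates in the plane, under conditions on the distribution. Algorithms for the yolk are given by \citet{Tov92}, by \citet{GW19}, who also treat the $\ell_1$ and $\ell_\infty$ norms, and by \citet{CHJ22}, who call the LP yolk the extremal yolk.

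The work closest to ours is that of \citet{HB24}, who studied the worst case in Euclidean space. Their main theorem (Theorem 10) says that for an odd number of voters in $\R^2$, the LP yolk has at least half the radius of the yolk. They showed that $1/2$ cannot be increased, and that the distance between the two centers is not bounded by any multiple of the yolk radius. For an even number of voters, and for $k\ge3$, they showed that the ratio of the radii is unbounded. To our knowledge, these are the best worst-case results available. They leave two questions. Does the planar theorem have a counterpart in higher dimensions? And where the ratio is unbounded, which feature of the electorate controls it?

\subsection{Our Contributions}

Let $r$ be the yolk radius. Let $r_j$ be the radius needed to meet all median hyperplanes that contain $j$ affinely independent ideal points. In general position, $r_k$ is the LP yolk radius.

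We answer the first question by proving that
\[
r\le 2r_2\qquad\text{for an odd number of voters, in every dimension $k\ge 2$ and every norm}
\]
(Theorem~\ref{thm:two}). The Euclidean case with $k=2$ is the theorem of Hu and Bailey. For each norm, five voters suffice to show that the constant is optimal (Theorem~\ref{thm:five}). When $k\ge3$, the radius $r_2$ involves more hyperplanes than McKelvey's program, so there is no conflict with the known negative results.

We answer the second question in Euclidean space, for ideal points that do not lie on a common hyperplane. The \emph{elongation} $\tau\ge1$ of the electorate is the ratio of its largest to its smallest standard deviation, taken over all directions. Put
\begin{equation}\label{eq:Lambda}
\Lambda_j=\sqrt{1+\frac{2(j-1)}{k-j+1}\,\tau^2}.
\end{equation}
Theorems~\ref{thm:examples}, \ref{thm:Lambda} and~\ref{thm:refined} give the following bounds on the supremum of $r/r_j$ over electorates of elongation $\tau$, with any number of voters of the stated parity.

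\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llcc}
\hline
Voters & Hyperplanes & Lower bound & Upper bound\\
\hline
even & $2\le j\le k$ & $\Lambda_j$ & $\Lambda_j$\\
odd & $3\le j\le k$ & $\sqrt{1+\frac{2(j-2)}{k-j+1}\tau^2}$ & $\Lambda_j$\\
odd & $j=2$ & $\frac{2\Lambda_2}{\Lambda_2+1}$ & $\max\bigl\{\sqrt2,\frac{2\Lambda_2}{\Lambda_2+1}\bigr\}$\\
\hline
\end{tabular}
\end{center}

The bounds in the second row differ by a factor of at most $\sqrt{(j-1)/(j-2)}$. Those in the third row agree when $\tau^2\ge(1+\sqrt2)(k-1)$.

Taking $j=k$ shows that the LP yolk radius is within a factor of $\sqrt{1+2(k-1)\tau^2}$ of the yolk radius. The same quantity controls the distance between the centers (Corollary~\ref{cor:LP}). The third row strengthens the theorem of Hu and Bailey in its own setting. For instance, for an odd number of voters in the plane with $\tau\le2$, their $1/2$ becomes $2/3$.

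\section{Notation}

Throughout, $k\ge2$. An \emph{electorate} is a list $I=(\pi_1,\dots,\pi_n)$ of ideal points in $\R^k$, with repetitions allowed. It is in \emph{general position} if any $k+1$ or fewer entries of the list are affinely independent.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm, with dual norm $\|a\|_*=\max_{\|x\|\le1}a\cdot x$. Let $\B(c,\rho)=\{x:\|x-c\|\le\rho\}$, and for $a\ne0$ let $\Hy(a,b)=\{x:a\cdot x=b\}$. The distance from $c$ to $\Hy(a,b)$ is $|b-a\cdot c|/\|a\|_*$.

\begin{definition}
A hyperplane is a \emph{median hyperplane} if each of its two closed sides contains the ideal points of at least $n/2$ voters. For $2\le j\le k$, a median hyperplane is \emph{$j$-limiting} if it contains $j$ affinely independent ideal points.
\end{definition}

\begin{definition}
Let $R(c)$ be the supremum of the distances from $c$ to the median hyperplanes. Let $R_j(c)$ be the same supremum over the $j$-limiting median hyperplanes, or $0$ if there are none. Set $r=\inf_cR(c)$ and $r_j=\inf_cR_j(c)$. A \emph{yolk} is a ball $\B(c,r)$ with $R(c)=r$.
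\end{definition}

\begin{definition}
An \emph{LP yolk} is a smallest ball meeting every median hyperplane that contains $k$ distinct ideal points. Its radius is denoted by $r_{\mathrm{LP}}$.
\end{definition}

Thus $r_k\le r_{\mathrm{LP}}\le r$. Moreover, $r_k=r_{\mathrm{LP}}$ if $k=2$ or if the electorate is in general position.

\begin{definition}
Let $\bar\pi$ be the mean of the ideal points and let $\Sigma=\frac1n\sum_v(\pi_v-\bar\pi)(\pi_v-\bar\pi)^\top$ be their covariance matrix, with extreme eigenvalues $\sigma_{\min}^2$ and $\sigma_{\max}^2$. If $\Sigma$ is nonsingular, the \emph{elongation} of $I$ is $\tau=\sigma_{\max}/\sigma_{\min}$.
\end{definition}

Every statement involving $\tau$ assumes that $\Sigma$ is nonsingular and that the norm is Euclidean.

Let $m(a)$ be the $\lceil n/2\rceil$-th largest of the numbers $a\cdot\pi_1,\dots,a\cdot\pi_n$. The function $m$ is continuous and positively homogeneous. If $n$ is odd, then $m(-a)=-m(a)$. For any $n$, the hyperplane $\Hy(a,b)$ is median exactly when $-m(-a)\le b\le m(a)$. In particular, $\Hy(a,m(a))$ is median, and
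\begin{equation}\label{eq:R}
R(c)=\max_{\|a\|_*=1}\bigl(m(a)-a\cdot c\bigr).
\end{equation}

\section{Yolks and Limiting Median Hyperplanes: The Worst Case}

We start with the examples that our upper bounds will match. It is convenient to let voters share ideal points. In each construction we find a ball about the origin that meets every median hyperplane through $j$ distinct ideal points, and we bound $r$ from below. Lemma~\ref{lem:generic} in the appendix then moves the electorate into general position, with an arbitrarily small loss in both estimates and no change in the elongation.

The first example adapts the five-voter construction of \citet[Theorem 3]{HB24} to an arbitrary normed space.

\begin{theorem}\label{thm:five}
For every $k\ge2$, every norm on $\R^k$ and every $\epsilon>0$, there are five voters in general position with $r>(2-\epsilon)r_2$.
\end{theorem}

\begin{proof}
Choose $u$ and $f$ with $\|u\|=\|f\|_*=f\cdot u=1$. Choose $e\ne0$ with $f\cdot e=0$, and choose $g$ with $g\cdot e=1$ and $g\cdot u=0$. For large $N$, let $X(x)=g\cdot x/N$ and $Y(x)=f\cdot x$. These functions are coordinates on the plane spanned by $e$ and $u$, and the point $(0,Y)$ of that plane has norm $|Y|$. In this plane, place two voters at $p=(1,0)$, one at $p'=(-1,0)$, and one at each of $x^\pm=(-N,\pm(N+1))$.

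The line $pp'$ contains the origin. The lines $px^\pm$ contain $(0,\pm1)$, and the lines $p'x^\pm$ contain $(0,\mp\frac{N+1}{N-1})$. A median hyperplane through $x^+$ and $x^-$ must contain the whole plane, since otherwise three voters lie strictly on one side of it. Hence every median hyperplane through two distinct ideal points meets $\B(0,\frac{N+1}{N-1})$.

The hyperplanes $X+Y=1$ and $X-Y=1$ are median because each contains three voters. The hyperplane $X=-1$ is also median. For any $c\in\R^k$, evaluating $X$ and $Y$ at $c$ gives
\[
4=(1-X-Y)+(1-X+Y)+2(1+X)\le R(c)\left(2+\frac{4\|g\|_*}{N}\right).
\]
So $r\ge 2-o(1)$ as $N\to\infty$, and Lemma~\ref{lem:generic} finishes the proof.
\end{proof}

Next we prescribe the elongation. Part (a) uses two parallel median hyperplanes, as in the example of \citet{ST92}. Part (c) starts from an electorate inside a hyperplane, as in \citet[Theorem 1]{HB24}.

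\begin{theorem}\label{thm:examples}
Let $k\ge2$, $\tau\ge1$ and $\epsilon>0$. In each of the following cases, some electorate in Euclidean $\R^k$, in general position and of elongation exactly $\tau$, has the stated properties.
\begin{enumerate}
\item[(a)] For $2\le j\le k$: $n$ is even and $r>(\Lambda_j-\epsilon)\,r_j$.
\item[(b)] For $j=2$: $n$ is odd and $r>\bigl(\frac{2\Lambda_2}{\Lambda_2+1}-\epsilon\bigr)\,r_2$.
\item[(c)] For $3\le j\le k$: $n$ is odd and $r>\Bigl(\sqrt{1+\frac{2(j-2)}{k-j+1}\tau^2}-\epsilon\Bigr)\,r_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\R^k=\R\times\R^{k-1}$. Let $z_1,\dots,z_k\in\R^{k-1}$ be the vertices of a regular simplex, normalized so that
\[
\sum_iz_i=0,\qquad \frac1k\sum_iz_iz_i^\top=\Id,\qquad |z_i|^2=k-1.
\]
Let $N$ be a large integer, let $h=kN$, and let $s>0$. Place $N$ voters at each point $x^i=(-N,sNz_i)$ and one voter at $p'=(-1,0)$. At $p=(1,0)$, place $h+1$ voters for part (a) and $h$ voters for part (b). Then $n=2h+2$ and $n=2h+1$, respectively. All limits below are taken as $N\to\infty$.

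The covariance matrix is diagonal. Its first entry is $(\frac14+o(1))N^2$ and does not depend on $s$. Its other entries equal $\sigma^2=\frac hns^2N^2$. Choose $s$ so that the first entry is $\tau^2\sigma^2$. The elongation is then $\tau$, and $s^{-2}\to2\tau^2$.

Consider a median hyperplane through $j$ distinct ideal points, with unit normal $(\alpha,w)$. More than half of the voters lie on the segment $[p',p]$, so the hyperplane contains a point $(\xi,0)$ with $|\xi|\le1$. Its distance from the origin is $|\alpha\xi|\le|\alpha|$. If it contains both $p$ and $p'$, this distance is $0$. Otherwise it contains at least $j-1$ of the points $x^i$, so at most $k-j+1$ of the numbers
\[
F_i=-\alpha(N+\xi)+sN\,w\cdot z_i\qquad(1\le i\le k)
\]
are nonzero. Their mean is $\bar F=-\alpha(N+\xi)$, and their mean square is $\bar F^2+s^2N^2|w|^2$. By Cauchy--Schwarz,
\[
\bar F^2\le\frac{k-j+1}{k}\bigl(\bar F^2+s^2N^2|w|^2\bigr),
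\qquad\text{so}\qquad
|w|^2\ge\frac{j-1}{k-j+1}\cdot\frac{(1-1/N)^2}{s^2}\,\alpha^2 .
\]
Since $\alpha^2+|w|^2=1$, every median hyperplane through $j$ distinct ideal points meets $\B(0,\rho_N)$, where
\begin{equation}\label{eq:rhoN}
\rho_N=\left(1+\frac{j-1}{k-j+1}\cdot\frac{(1-1/N)^2}{s^2}\right)^{-1/2}\longrightarrow\frac1{\Lambda_j}.
\end{equation}
In each part below, the conclusion follows from the stated estimates by Lemma~\ref{lem:generic}.

\emph{Part (a).} The hyperplanes $x_1=1$ and $x_1=-1$ are both median, so $r\ge1$. Compare this with \eqref{eq:rhoN}.

\emph{Part (b).} Choose $\alpha,\beta>0$ so that each $a_i=(\alpha,\beta z_i)$ is a unit vector orthogonal to $p-x^i$. This means that $\alpha(N+1)=\beta sN(k-1)$ and
\[
\alpha^{-2}=1+\frac{(1+1/N)^2}{s^2(k-1)}\longrightarrow\Lambda_2^2 .
\]
The hyperplane $\Hy(a_i,a_i\cdot p)$ contains at least $h+N$ voters, so it is median. Averaging $R(c)\ge a_i\cdot(p-c)$ over $i$ gives $R(c)\ge\alpha(1-c_1)$. The hyperplane $x_1=-1$ is median too, so $R(c)\ge1+c_1$. Therefore $r\ge2/(1+\alpha^{-1})$, which tends to $2/(1+\Lambda_2)$. Compare this with \eqref{eq:rhoN} for $j=2$.

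\emph{Part (c).} Let $J$ be the electorate constructed for part (a), before perturbation, with $(k-1,j-1)$ in place of $(k,j)$. Let $h$, $s$, $\sigma$ and $\rho_N$ now refer to $J$, so that
\[
\rho_N^{-2}\longrightarrow1+\frac{2(j-2)}{k-j+1}\tau^2 .
\]
Place $J$ in the hyperplane $x_k=0$ of $\R^k$. Its mean is $(\mu,0,\dots,0)$ with $|\mu|\le N$. Form $I$ by adding one voter at $(\mu,0,\dots,0,T)$, where $n=2h+3$ and $T=\sigma\sqrt n$. The covariance matrix of $I$ is $\frac{n-1}{n}\sigma^2\operatorname{diag}(\tau^2,1,\dots,1)$, so $I$ has elongation $\tau$. Also $T/N\ge s\sqrt h\to\infty$.

Let $\Hy$ be a median hyperplane of $I$ through $j$ distinct ideal points. If $\Hy$ is the hyperplane $x_k=0$, it contains the origin. Otherwise $\Hy\cap\{x_k=0\}$ is a hyperplane of $\R^{k-1}$ through $j-1$ distinct ideal points of $J$. It is median for $J$, because each closed side of $\Hy$ holds at least $h+2$ voters of $I$, and hence at least $h+1$ voters of $J$. In both cases $\Hy$ meets $\B(0,\rho_N)$.

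Now take the triangle with vertices $(\pm1,0)$ and $(\mu,T)$ in the $(x_1,x_k)$-plane. The three hyperplanes that project orthogonally onto the lines of its sides are median for $I$. Indeed, one of them contains all of $J$. Each of the others contains the added voter and cuts $\{x_k=0\}$ in a median hyperplane of $J$. For any point of the plane, the distances to the three lines, weighted by the side lengths, sum to at least twice the area of the triangle. The area is $T$ and the perimeter is at most $2(T+N+2)$. Hence $r\ge T/(T+N+2)\to1$.
\end{proof}

\section{Properties of Median Hyperplanes}

This section provides the tools for the upper bounds. The first two lemmas hold in any norm, under the assumption that
\begin{equation}\label{eq:norm}
\B(0,1)\text{ meets every $2$-limiting median hyperplane.}
\end{equation}
They describe all the median hyperplanes that this ball misses. For $p\in\R^k$, let
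\[
K(p)=\{a:a\cdot p>\|a\|_*\}.
\]
This is an open convex cone, and it is nonempty exactly when $\|p\|>1$. It consists of the outward normals of the hyperplanes through $p$ that miss $\B(0,1)$.

\begin{definition}
An ideal point $p$ is \emph{protruding} if $\|p\|>1$ and $m(a)=a\cdot p$ for all $a\in K(p)$.
\end{definition}

The next lemma rests on the familiar step of turning a median hyperplane about the only ideal point on it; see \citet[Lemmas 11 and 12]{HB24}. Hu and Bailey turn lines tangent to the yolk. We turn hyperplanes that miss the smaller ball in \eqref{eq:norm}, and these cannot reach a second ideal point before they reach that ball.

\begin{lemma}\label{lem:caps}
Assume \eqref{eq:norm}. If $m(a_0)>\|a_0\|_*$, then $a_0\in K(p)$ for some protruding ideal point $p$.
\end{lemma}

\begin{proof}
Choose an ideal point $p$ with $m(a_0)=a_0\cdot p$. The set $U=\{a\in K(p):m(a)=a\cdot p\}$ contains $a_0$ and is closed in $K(p)$. If $a\in U$, then the median hyperplane $\Hy(a,m(a))$ misses $\B(0,1)$. By \eqref{eq:norm}, $a\cdot q\ne m(a)$ for every ideal point $q\ne p$. By continuity, $a'\cdot q\ne m(a')$ for all such $q$ and all $a'$ near $a$, which forces $m(a')=a'\cdot p$. Thus $U$ is also open. Since $K(p)$ is connected, $U=K(p)$.
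\end{proof}

When $n$ is odd, at most one protruding point can be far from the ball. The passage from disjoint cones to segments meeting the ball, used below, is standard for Euclidean cap bodies \citep[see][]{BIS22,AKP25}.

\begin{lemma}\label{lem:pair}
Assume \eqref{eq:norm}, let $n$ be odd, and let $p\ne q$ be protruding ideal points.
\begin{enumerate}
\item[(a)] In any norm, $(\|p\|-1)(\|q\|-1)\le1$.
\item[(b)] In the Euclidean norm, $|p\cdot q|\le1-\sqrt{(|p|^2-1)(|q|^2-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a\in K(q)\cap K(p)$, then $\Hy(a,m(a))$ contains $p$ and $q$ and misses $\B(0,1)$, contrary to \eqref{eq:norm}. If $a\in K(q)\cap K(-p)$, then $m(a)>0$ and $m(-a)>0$, which is impossible for odd $n$. So $K(q)$ is disjoint from both $K(p)$ and $K(-p)$.

(a) The segment $[q,p]$ meets $\B(0,1)$, since the normal of a strictly separating hyperplane would lie in $K(q)\cap K(p)$. The same holds for $[q,-p]$. The endpoints lie outside the ball, so there are $\alpha,\beta>0$ with
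\[
\|q+\alpha p\|\le1+\alpha,\qquad\|q-\beta p\|\le1+\beta .
\]
Subtracting the two vectors gives $(\alpha+\beta)(\|p\|-1)\le2$. The identity $(\alpha+\beta)q=\beta(q+\alpha p)+\alpha(q-\beta p)$ gives
\[
\|q\|-1\le\frac{2\alpha\beta}{\alpha+\beta}\le\frac{\alpha+\beta}{2}\le\frac1{\|p\|-1}.
\]

(b) Here $K(p)$ is the open circular cone about $p$ whose half-angle $\theta_p$ satisfies $\cos\theta_p=1/|p|$, and likewise for $q$. By disjointness, $q$ makes an angle of at least $\theta_p+\theta_q$ with both $p$ and $-p$. Hence $|p\cdot q|\le|p||q|\cos(\theta_p+\theta_q)=1-\tan\theta_p\tan\theta_q$.
\end{proof}

The last lemma will let us write the normal of a median hyperplane as an average of normals of $j$-limiting ones, with control on their lengths. It is a statement about polyhedral cones and does not use \eqref{eq:norm}.

\begin{lemma}\label{lem:cone}
Let $y_1,\dots,y_n$ span $\R^k$. Put $M=\frac1n\sum_vy_vy_v^\top$ and $|w|_M^2=w^\top Mw$. Let $C=\{w:w\cdot y_v\ge0\text{ for all }v\}$, and for $0\le i\le k-1$ let
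\[
C_i=\bigl\{w\in C:\dim\operatorname{span}\{y_v:w\cdot y_v=0\}\ge i\bigr\}.
\]
Then every $a\in C$ is a convex combination of vectors $w\in C_i$ with $|w|_M^2\le\frac{k}{k-i}|a|_M^2$.
\end{lemma}

\begin{proof}
After the substitutions $w\mapsto M^{1/2}w$ and $y_v\mapsto(nM)^{-1/2}y_v$, we may assume that $\sum_vy_vy_v^\top=\Id$ and prove the statement with $|\cdot|$ in place of $|\cdot|_M$. Each $C_i$ is a finite union of closed cones containing $0$, and $C_0=C$. Fix $g\in\R^k$ and let
\[
\varphi_i=\max\{g\cdot w:w\in C_i,\ |w|\le1\}\ge0.
\]
We claim that
\begin{equation}\label{eq:step}
\varphi_i^2\le\frac{k-i}{k-i-1}\,\varphi_{i+1}^2\qquad(0\le i\le k-2).
\end{equation}

We may assume that $\varphi_i>\varphi_{i+1}$. Let $w_0$ attain $\varphi_i$, and let $Z=\{v:w_0\cdot y_v=0\}$. Since $w_0\notin C_{i+1}$, the subspace $E=\{y_v:v\in Z\}^\perp$ has dimension exactly $k-i$. Fix $\rho$ with $\varphi_{i+1}<\rho<\varphi_i$. The convex cone
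\[
K=\{w\in E:g\cdot w>\rho|w|\}
\]
contains $w_0$ and is disjoint from $C_{i+1}$.

We have $K\subseteq C$. Otherwise, on a segment from $w_0$ to a point of $K\setminus C$, there would be a first point $w$ at which $w\cdot y_v=0$ for some $v\notin Z$. This point lies in $K\cap C$. The vector $y_v$ is outside the span of $\{y_u:u\in Z\}$, because $w_0\cdot y_v\ne0$. So $w\in C_{i+1}$, a contradiction.

Let $g'$ be the orthogonal projection of $g$ onto $E$, and note that $|g'|\ge\varphi_i$. Then $K$ is the circular cone in $E$ with axis $e=g'/|g'|$ and half-angle $\theta\in(0,\pi/2)$, where $\cos\theta=\rho/|g'|$. Write the projection of $y_v$ onto $E$ as $\alpha_ve+z_v$ with $z_v\perp e$. If $z_v\neq 0$, the vector $e\cos\theta-(z_v/|z_v|)\sin\theta$ lies in the closure of $K$, and hence in $C$. This gives $|z_v|^2\tan^2\theta\le\alpha_v^2$, which also holds if $z_v=0$. The normalization $\sum_vy_vy_v^\top=\Id$ implies that $\sum_v\alpha_v^2=1$ and $\sum_v|z_v|^2=k-i-1$. Summing over $v$ gives $\tan^2\theta\le1/(k-i-1)$, so
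\[
\varphi_i^2\le|g'|^2=\rho^2(1+\tan^2\theta)\le\frac{k-i}{k-i-1}\,\rho^2.
\]
Letting $\rho$ decrease to $\varphi_{i+1}$ proves \eqref{eq:step}.

Chaining these inequalities gives $\varphi_0^2\le\frac k{k-i}\varphi_i^2$. Let $S$ be the compact set $\{w\in C_i:|w|^2\le\frac k{k-i}|a|^2\}$. Then $g\cdot a\le|a|\varphi_0\le\max_{w\in S}g\cdot w$. As $g$ was arbitrary, $a$ lies in the convex hull of $S$.
\end{proof}

\section{Upper Bounds on the Ratio Between the Radii in Every Dimension}

We first show that the constant in Theorem~\ref{thm:five} is the true worst case.

\begin{theorem}\label{thm:two}
Let $n$ be odd, and give $\R^k$ any norm. Suppose that $\rho>0$ and that $\B(c,\rho)$ meets every median hyperplane through two distinct ideal points. Then some ball of radius $2\rho$, centered on a segment from $c$ to an ideal point, meets every median hyperplane. In particular, $r\le2r_2$.
\end{theorem}

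\begin{proof}
Translate and rescale so that $c=0$ and $\rho=1$. Then \eqref{eq:norm} holds. If no protruding point has norm greater than $2$, then $R(0)\le2$ by Lemma~\ref{lem:caps} and \eqref{eq:R}.

Otherwise, let $p$ be protruding with $L=\|p\|>2$. By Lemma~\ref{lem:pair}(a), every other protruding point $q$ satisfies
\[
\|q\|\le1+\frac1{L-1}\le1+\frac2L .
\]
Move the center to $tp$, where $t=1-2/L$, and let $\|a\|_*=1$.

\emph{Case 1: $|a\cdot p|>1$.} Either $a$ or $-a$ lies in $K(p)$. Since $m$ is odd, $m(a)=a\cdot p$. Therefore
\[
m(a)-t\,a\cdot p=(1-t)\,a\cdot p\le(1-t)L=2.
\]

\emph{Case 2: $|a\cdot p|\le1$.} By Lemma~\ref{lem:caps}, either $m(a)\le1$, or $m(a)=a\cdot q$ for a protruding point $q\ne p$. Therefore
\[
m(a)-t\,a\cdot p\le1+\frac2L+t=2.
\]

By \eqref{eq:R}, $R(tp)\le2$. Applying the result to every $c$ and every $\rho>R_2(c)$ gives $r\le2r_2$.
\end{proof}

The next theorem holds for either parity and does not move the center.

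\begin{theorem}\label{thm:Lambda}
Consider an electorate of elongation $\tau$ in Euclidean $\R^k$, and let $2\le j\le k$. With $\Lambda_j$ as in \eqref{eq:Lambda}, we have $R(c)\le\Lambda_jR_j(c)$ for every $c\in\R^k$. In particular, $r\le\Lambda_jr_j$.
\end{theorem}

\begin{proof}
Fix a unit vector $a$. Number the voters so that $a\cdot\pi_1\ge\dots\ge a\cdot\pi_n$, and let $p=\pi_{\lceil n/2\rceil}$. Then $m(a)=a\cdot p$. Put $y_v=\pi_v-p$ for $v\le\lceil n/2\rceil$, and $y_v=p-\pi_v$ for the remaining voters. In the notation of Lemma~\ref{lem:cone}, we have $a\in C$ and
\[
M=\Sigma+(\bar\pi-p)(\bar\pi-p)^\top .
\]
In particular, the $y_v$ span $\R^k$, and $|w|_M\ge\sigma_{\min}|w|$ for every $w$.

We use the classical fact that a mean and a median differ by at most one standard deviation \citep{HS32}. Explicitly, since a median minimizes the mean absolute deviation,
\[
|a\cdot(\bar\pi-p)|\le\frac1n\sum_v|a\cdot(\pi_v-p)|\le\frac1n\sum_v|a\cdot(\pi_v-\bar\pi)|\le\sqrt{a^\top\Sigma a}.
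\]
Hence $|a|_M^2\le2\sigma_{\max}^2$.

Let $w\in C_{j-1}$ be nonzero. One closed side of $\Hy(w,w\cdot p)$ contains the voters $1,\dots,\lceil n/2\rceil$, and the other contains the voters $\lceil n/2\rceil,\dots,n$. So this hyperplane is median. It contains $p$ and every $\pi_v$ with $w\cdot y_v=0$, so it is $j$-limiting. Consequently
\begin{equation}\label{eq:face}
w\cdot(p-c)\le R_j(c)\,|w|\qquad\text{for all }w\in C_{j-1}.
\end{equation}

By Lemma~\ref{lem:cone}, there is a random vector $W$, taking finitely many values in $C_{j-1}$, with $\mathbb{E}W=a$ and $|W|_M^2\le\frac k{k-j+1}|a|_M^2$. Its variance in the norm $|\cdot|_M$ satisfies
\[
\mathbb{E}|W-a|_M^2=\mathbb{E}|W|_M^2-|a|_M^2\le\frac{j-1}{k-j+1}\,|a|_M^2\le\frac{2(j-1)}{k-j+1}\,\sigma_{\max}^2 .
\]
Returning to the Euclidean norm,
\[
\mathbb{E}|W|^2=1+\mathbb{E}|W-a|^2\le1+\sigma_{\min}^{-2}\,\mathbb{E}|W-a|_M^2\le\Lambda_j^2 .
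\]
Now \eqref{eq:face} gives
\[
m(a)-a\cdot c=\mathbb{E}\bigl[W\cdot(p-c)\bigr]\le R_j(c)\,\mathbb{E}|W|\le\Lambda_jR_j(c).
\]
The theorem follows from \eqref{eq:R}.
\end{proof}

By Theorem~\ref{thm:examples}(a), the factor $\Lambda_j$ cannot be lowered for any $j$, $k$ or $\tau$, even if the center is allowed to move. The case $j=k$ controls both the size and the position of the LP yolk.

\begin{corollary}\label{cor:LP}
Consider an electorate of elongation $\tau$ in Euclidean $\R^k$, with an LP yolk $\B(c,r_{\mathrm{LP}})$ and a yolk $\B(c^*,r)$. Let $\Lambda_k=\sqrt{1+2(k-1)\tau^2}$. Then $\B(c,\Lambda_kr_{\mathrm{LP}})$ meets every median hyperplane, and
\[
r_{\mathrm{LP}}\le r\le\Lambda_k\,r_{\mathrm{LP}},\qquad|c-c^*|\le(\Lambda_k+1)\,r .
\]
\end{corollary}

\begin{proof}
Since $R_k(c)\le r_{\mathrm{LP}}$, Theorem~\ref{thm:Lambda} gives $r\le R(c)\le\Lambda_kr_{\mathrm{LP}}$. If $c\ne c^*$, take a median hyperplane orthogonal to $c-c^*$. It lies within $R(c)$ of $c$ and within $r$ of $c^*$, so $|c-c^*|\le R(c)+r\le(\Lambda_k+1)r$.
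\end{proof}

For example, if the ideal points are standardized to have identity covariance matrix, then $r\le\sqrt{2k-1}\,r_{\mathrm{LP}}$ for any number of voters.

Finally, we combine the two methods to improve the factor of $2$ in Euclidean space.

\begin{theorem}\label{thm:refined}
For an electorate of elongation $\tau$ in Euclidean $\R^k$ with $n$ odd,
\[
r\le\max\left\{\sqrt2,\ \frac{2\Lambda_2}{\Lambda_2+1}\right\}r_2 .
\]
In particular, when $k=2$,
\[
r_{\mathrm{LP}}\ge\min\left\{\frac1{\sqrt2},\ \frac12+\frac1{2\sqrt{1+2\tau^2}}\right\}r .
\]
The factor is optimal whenever $\tau^2\ge(1+\sqrt2)(k-1)$.
\end{theorem}

\begin{proof}
The condition on $\tau$ is equivalent to $\Lambda_2\ge1+\sqrt2$, and hence to $2\Lambda_2/(\Lambda_2+1)\ge\sqrt2$. So optimality follows from Theorem~\ref{thm:examples}(b).

For the upper bound, take any $c$ and any $\rho>R_2(c)$, and normalize so that $c=0$ and $\rho=1$. This does not change $\tau$, and \eqref{eq:norm} holds. If no protruding point has norm greater than $\sqrt2$, then $R(0)\le\sqrt2$ by Lemma~\ref{lem:caps}. Otherwise, let $p$ be protruding with $L=|p|>\sqrt2$. By Theorem~\ref{thm:Lambda},
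\[
L=m(p/L)\le R(0)\le\Lambda_2 .
\]
It therefore suffices to prove that $r\le\max\{\sqrt2,\,2L/(L+1)\}$.

Put $P=\sqrt{L^2-1}$. For $t\in[0,1]$, write $D=R(tp)$. We claim that
\begin{equation}\label{eq:claim}
D>\max\{(1-t)L,\ 1+t\}\quad\Longrightarrow\quad tP^2<1\ \text{ and }\ D^2\le1+P^{-2}+t^2L^2 .
\end{equation}
Assume the hypothesis, and let $a$ be a unit vector with $m(a)-t\,a\cdot p=D$. As in Case 1 of Theorem~\ref{thm:two}, $|a\cdot p|>1$ would give $D\le(1-t)L$. So $|a\cdot p|\le1$, and then $D>1+t$ gives $m(a)>1$. By Lemma~\ref{lem:caps}, $a\in K(q)$ for a protruding point $q\ne p$. Since $K(q)$ is open, $a$ is a local maximizer of $a'\mapsto a'\cdot(q-tp)$ on the unit sphere, with positive value $D$. Hence $q-tp=Da$.

Put $Q=\sqrt{|q|^2-1}$. Lemma~\ref{lem:pair}(b) gives $|p\cdot q|\le1-PQ$, and in particular $Q\le1/P$. Since $a\cdot q>1$,
\[
1+t<D<q\cdot(q-tp)\le1+Q^2+t(1-PQ)=1+t+Q(Q-tP).
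\]
Thus $tP<Q\le1/P$, which proves that $tP^2<1$. Moreover,
\[
D^2=|q-tp|^2\le1+Q^2+2t(1-PQ)+t^2L^2 .
\]
The right side is convex in $Q$. It equals $(1+t)^2$ at $Q=tP$, and it equals $1+P^{-2}+t^2L^2$ at $Q=1/P$. Since $D>1+t$, the second value must be at least $D^2$. This proves \eqref{eq:claim}.

\emph{Case 1: $L\ge2$.} Take $t=(L-1)/(L+1)$. Then $(1-t)L=1+t=2L/(L+1)$ and $tP^2=(L-1)^2\ge1$. By \eqref{eq:claim}, $D\le2L/(L+1)$.

\emph{Case 2: $\sqrt2<L<2$.} Take $t=1-\sqrt2/L$. Then $(1-t)L=\sqrt2$ and $1+t<2-1/\sqrt2<\sqrt2$. If $D>\sqrt2$, then \eqref{eq:claim} gives
\[
D^2\le1+\frac1{L^2-1}+(L-\sqrt2)^2 .
\]
The right side is convex for $L>1$. It equals $2$ at $L=\sqrt2$, and it equals $\frac{22}3-4\sqrt2<2$ at $L=2$. So $D^2\le2$, a contradiction. Hence $D\le\sqrt2$.

In both cases $r\le D$ gives the required bound.
\end{proof}

\section{Conclusions and Future Directions}

For an odd number of voters, the median hyperplanes through two ideal points determine the yolk radius to within a factor of $2$, whatever the dimension and the norm. In Euclidean space, McKelvey's linear program determines it to within $\sqrt{1+2(k-1)\tau^2}$ for either parity. In a fixed dimension, the LP yolk can therefore be a poor approximation only for a very elongated electorate, and this can be ruled out by inspecting the covariance matrix.

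Two gaps remain, both for odd electorates of given elongation. For $j\ge3$, we have determined the worst ratio $r/r_j$ only up to a factor of $\sqrt{(j-1)/(j-2)}$. For $j=2$ and $\tau^2<(1+\sqrt2)(k-1)$, we know only that it lies between $2\Lambda_2/(\Lambda_2+1)$ and $\min\{\sqrt2,\Lambda_2\}$. In addition, the examples of Theorem~\ref{thm:examples} use many voters, so better bounds in terms of $\tau$ may hold for committees of a fixed size.

\begin{thebibliography}{99}

\bibitem[Arman et~al.(2025)]{AKP25}
Arman, A., Kaire, J.S., Prymak, A., 2025. Illumination number of 3-dimensional cap bodies. arXiv:2507.08712.

\bibitem[Bezdek et~al.(2022)]{BIS22}
Bezdek, K., Ivanov, I., Strachan, C., 2022. Illuminating spiky balls and cap bodies. arXiv:2204.04561.

\bibitem[Chan et~al.(2022)]{CHJ22}
Chan, T.M., Har-Peled, S., Jones, M., 2022. Optimal algorithms for geometric centers and depth. SIAM Journal on Computing 51. arXiv:1912.01639.

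\bibitem[Ferejohn et~al.(1984)]{FMP84}
Ferejohn, J.A., McKelvey, R.D., Packel, E.W., 1984. Limiting distributions for continuous state Markov voting models. Social Choice and Welfare 1, 45--67.

\bibitem[Gudmundsson and Wong(2019)]{GW19}
Gudmundsson, J., Wong, S., 2019. Computing the yolk in spatial voting games without computing median lines. Proceedings of the AAAI Conference on Artificial Intelligence 33, 2012--2019.

\bibitem[Hotelling and Solomons(1932)]{HS32}
Hotelling, H., Solomons, L.M., 1932. The limits of a measure of skewness. Annals of Mathematical Statistics 3, 141--142.

\bibitem[Hu and Bailey(2024)]{HB24}
Hu, R., Bailey, J.P., 2024. On the approximability of the yolk in the spatial model of voting. arXiv:2410.10788.

\bibitem[Koehler(1992)]{Koe92}
Koehler, D.H., 1992. Limiting median lines frequently determine the yolk. Social Choice and Welfare 9, 37--41.

\bibitem[McKelvey(1986)]{McK86}
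McKelvey, R.D., 1986. Covering, dominance, and institution-free properties of social choice. American Journal of Political Science 30, 283--314.

\bibitem[McKelvey and Tovey(2010)]{MT10}
McKelvey, R.D., Tovey, C.A., 2010. Approximation of the yolk by the LP yolk. Mathematical Social Sciences 59, 102--109.

\bibitem[Stone and Tovey(1992)]{ST92}
Stone, R.E., Tovey, C.A., 1992. Limiting median lines do not suffice to determine the yolk. Social Choice and Welfare 9, 33--35.

\bibitem[Tovey(1992)]{Tov92}
Tovey, C.A., 1992. A polynomial-time algorithm for computing the yolk in fixed dimension. Mathematical Programming 57, 259--277.

\end{thebibliography}

\appendix
\section{Additional Proofs}

\begin{lemma}\label{lem:generic}
Give $\R^k$ any norm, and let $2\le j\le k$ and $\epsilon>0$. Suppose that every median hyperplane of $I$ through $j$ distinct ideal points meets $\B(0,\rho)$. Then there is an electorate $I'$ in general position, with the same number of voters, such that
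\[
r_j(I')\le\rho+\epsilon\qquad\text{and}\qquad r(I')\ge r(I)-\epsilon .
\]
If the covariance matrix of $I$ is nonsingular, then $I'$ can be chosen with the same covariance matrix.
\end{lemma}

\begin{proof}
We use the following compactness fact. Suppose that electorates $J^\ell$ converge to $J$ voter by voter, and that $\Hy^\ell$ is a median hyperplane of $J^\ell$. Then a subsequence of the $\Hy^\ell$ converges to a median hyperplane of $J$, which contains every voter lying on the hyperplanes of that subsequence. To see this, note that $\Hy^\ell$ meets the convex hull of $J^\ell$. So we may pass to a subsequence along which the unit normals and the offsets converge, and along which the set of voters on each closed side is constant.

First, separate the voters who share an ideal point $x$ by moving them slightly along a line through $x$ and the origin. This gives an electorate $I_1$ with distinct ideal points. A hyperplane through two voters who used to coincide now contains the origin. By the compactness fact, if the moves are small enough, every median hyperplane of $I_1$ through $j$ voters with distinct original positions meets $\B(0,\rho+\epsilon/3)$. So this ball meets every median hyperplane of $I_1$ through $j$ voters.

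Next, perturb $I_1$ to an electorate $I_2$ in general position. By the same fact, if the perturbation is small enough, every median hyperplane of $I_2$ through $j$ voters meets $\B(0,\rho+2\epsilon/3)$. The electorate $I_2$ can be taken arbitrarily close to $I$.

If the covariance matrix $\Sigma$ of $I$ is singular, let $I'=I_2$. Otherwise, let $\Sigma_2$ be the covariance matrix of $I_2$, and let $I'$ be the image of $I_2$ under $A=\Sigma^{1/2}\Sigma_2^{-1/2}$. Then $I'$ has covariance matrix $\Sigma$. The map $A$ preserves median hyperplanes and general position, and it multiplies their distances from the origin by at most its operator norm. Since $A\to\Id$ as $I_2\to I$, we can ensure that $r_j(I')\le\rho+\epsilon$ and that no voter has moved by more than $\epsilon$ in total. Then $m(a)$ has changed by at most $\epsilon\|a\|_*$, and \eqref{eq:R} gives $r(I')\ge r(I)-\epsilon$.
\end{proof}

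\end{document}
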